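\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\unorm}[1]{\lVert #1\rVert_{\mathrm{u}}}
\newcommand{\quito}{\textsf{QuITO v.2}}
\newcommand{\NLPd}{\ensuremath{(\mathrm{NLP}_\delta)}}

\title[An elementary proof of the uniform error guarantee]
{An Elementary Proof of the Uniform Error Guarantee for
Quasi-Interpolation Based Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
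This article gives a short and self-contained proof of the main theorem of
Ganguly, D'Silva, and Chatterjee on the scheme \quito: the Gaussian
quasi-interpolant of the optimizers of an Euler transcription approximates a
constrained optimal control within any prescribed uniform error. The original
proof imports a Lipschitz regularity theorem, two estimates from the theory of
approximate approximations, and a convergence theorem for Euler
discretizations. We use none of them. The Gaussian sum is handled by counting
lattice points in intervals. The discrete optimizers converge in $L^2$ by the
direct method, and a two-line exchange inequality makes them equicontinuous,
so they converge uniformly.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A direct method for optimal control returns finitely many control values, from
which a control trajectory has to be rebuilt. In \quito{} \cite{GDC24} the
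values solve an Euler transcription of the problem, and the trajectory is a
truncated sum of Gaussians with these values as coefficients. The central
result \cite[Theorem 4.3]{GDC24} says that the step size, the width of the
Gaussians, and the truncation radius can be chosen to bring this trajectory
uniformly within any $\eps>0$ of the optimal control.

The proof in \cite{GDC24}, the only one known to us, chains four external
results. Lipschitz continuity of the optimal control is taken from
\cite{PS11}. A saturation estimate and a truncation estimate for
quasi-interpolants are taken from \cite{MS07}. The hardest step, convergence
of the discrete optimizers at the grid points, is taken from
\cite[Theorem 5.7]{MBM97}, which rests on a mesh-uniform stability analysis of
the optimality system. These tools deliver rates of convergence. The theorem
asserts no rate, and its problem is convex in the control variable, so
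compactness and convexity can take their place.

Several earlier ideas enter our argument. The closest in method is
\cite{BT23}, where compactness yields convergence of the states, costs, and
costates of sampled-data problems with a terminal constraint; Remark 4 there
deduces uniform convergence of the controls when they depend continuously on
the state and the costate. Mixed path constraints and discretized dynamics are
not covered by that theorem. In \cite{Hag79} regularity of a control is
obtained by viewing each of its values as the solution of a convex program,
and in \cite{DH98,DH01} mesh-independent regularity of Euler solutions is
exploited. Lemma~\ref{lem:exchange} below is a form of the square-root
stability estimate of parametric optimization \cite[\S4.4]{BS00}. We also use
exact penalization \cite{HM79} and the classical indirect proof of
second-order sufficiency \cite{Hes66}, \cite[\S3.3]{BS00}. We claim no novelty
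for these devices, only for the proof assembled from them.

\subsection*{Our contributions}
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item (One inequality for the quasi-interpolant.) Lemma~\ref{lem:gauss}
compares the finite Gaussian sum directly with the optimal control. It needs no
Fourier analysis, Lipschitz continuity, or intermediate approximants. For a
reader who grants convergence at the grid points, as \cite{GDC24} does, this
lemma is the entire proof.

\item (Convergence at the grid points from first principles.)
Proposition~\ref{prop:nodes} proves that convergence as well. Apart from basic
real and functional analysis, its only external ingredient is the
finite-dimensional Fritz John rule.

\item (Local and global optimizers.) The statement in \cite{GDC24} does not
specify which optimizers of the nonconvex transcription are meant. One
argument covers the local optimizers associated with the given control and,
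when that control is the unique solution, all global optimizers. An example
shows that some such specification is necessary.
\end{enumerate}

\subsection*{Organization}
The problem and the hypotheses are recorded in \S\ref{sec:problem}, and two
elementary inequalities in \S\ref{sec:background}. The theorem is stated and
proved in \S\ref{sec:main}, which ends with the example.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\unorm{\cdot}$ for the (essential)
supremum norm, $\|\cdot\|_2$ for the $L^2$ norm on $[0,T]$, and
$a^+:=\max\{a,0\}$. Vector inequalities are componentwise. For a function
$g(\xi,w)$ of a state and a control, $\nabla_xg$ and $\nabla_ug$ are the
partial gradients, $g'$ and $g''$ are the derivatives in $(\xi,w)$, and $g[t]$
is the value at time $t$ along the reference pair $(x^*,u^*)$ introduced below.

\section{Problem Statement}\label{sec:problem}

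Fix $T>0$ and $\bar x\in\R^d$, put $F(\xi,w):=f(\xi)+G(\xi)w$, and consider
\begin{equation}\label{eq:OCP}\tag{OCP}
\begin{aligned}
&\inf_{u(\cdot)}&&V(u):=c_F(x(T))+\int_0^Tc(x(t),u(t))\dd t\\
&\text{subject to}&&
\begin{cases}
\dot x(t)=F(x(t),u(t))\text{ a.e.},\quad x(0)=\bar x,\quad r_F(x(T))\le0,\\
u(t)\in\U\text{ and }h_j(x(t),u(t))\le0\text{ a.e.},\quad j=1,\dots,\ell.
\end{cases}
\end{aligned}
\end{equation}
Of the conditions on the data in \cite{GDC24} we retain only the following.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{P1} The set $\U\subset\R^\nu$ is a compact box with nonempty
interior, and $f$ and $G$ grow at most linearly.
\item\label{P2} The maps $f,G,c,c_F,h_j$ are $C^1$, and the scalar function
$r_F$ is continuous. Each $h_j(\xi,\cdot)$ is convex, and $c(\xi,\cdot)$ is
strongly convex on $\U$, uniformly for $\xi$ in bounded sets.
\end{enumerate}
By \ref{P1} and Gronwall's inequality, all exact and Euler trajectories with
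controls in $\U$ stay in one closed ball $X$. Let $\sigma>0$ be such that
$c(\xi,\cdot)-\frac\sigma2|\cdot|^2$ is convex on $\U$ for all $\xi\in X$. We
collect the $h_j$ and the $2\nu$ affine functions defining $\U$ in a vector
$\theta$, so that the path constraints read $\theta(x,u)\le0$.

Let $(x^*,u^*)$ be admissible and $I(t):=\{j\mid\theta_j[t]=0\}$. A
\emph{variation} is a pair $(y,v)$ with $v\in L^2$, $\dot y=F'[t](y,v)$, and
$y(0)=0$. The theorem of \cite{GDC24} assumes that $(x^*,u^*)$ is a normal
extremal satisfying (II.1)--(II.6) of \cite{MBM97}. We use these hypotheses in
the following form.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} (Smoothness.) The control $u^*$ is continuous, and the data
are $C^2$ near the reference pair.
\item\label{A2} (Independence.) For each $t\in[0,T]$ the vectors
$\nabla_u\theta_j[t]$, $j\in I(t)$, are linearly independent.
\item\label{A3} (Controllability.) If $r_F(x^*(T))=0$, then some variation
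satisfies $\nabla r_F(x^*(T))\cdot y(T)\ne0$ and $\theta_j'[t](y,v)=0$ for
a.e.\ $t$ and all $j\in I(t)$.
\item\label{A4} (Second-order condition.) There are a Lipschitz function
$p^*$, a bounded measurable $\mu^*\ge0$, and a number $\beta^*\ge0$ such that,
with $H:=c+p^*\cdot F+\mu^*\cdot\theta$ and $\Phi:=c_F+\beta^*r_F$,
\begin{gather*}
-\dot p^*=\nabla_xH[t],\qquad\nabla_uH[t]=0,\qquad\mu^*\cdot\theta[t]=0
\quad\text{a.e.},\\
p^*(T)=\nabla\Phi(x^*(T)),\qquad\beta^*r_F(x^*(T))=0.
\end{gather*}
Call a variation \emph{critical} if $\mu_j^*\theta_j'[t](y,v)=0$ a.e.\ for all
$j$ and $\beta^*\nabla r_F(x^*(T))\cdot y(T)=0$. Every nonzero critical
variation satisfies
\[
\Omega(y,v):=\Phi''(x^*(T))\,y(T)^2+\int_0^TH''[t](y,v)^2\dd t>0.
\]
\end{enumerate}
We denote by $\omega$ the modulus of continuity of $u^*$.

\begin{remark}
In \cite{GDC24} the conditions (II.1)--(II.6) are invoked by label only. The
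list \ref{A1}--\ref{A4} restates their standard content for \eqref{eq:OCP}; it
has not been collated with the wording of \cite{MBM97}. The second-order
hypothesis is customarily given as a Legendre--Clebsch condition together with
a bounded solution of a Riccati equation; see \cite{MP95,MM96}. That form
implies the positivity in \ref{A4}. Indeed, on critical variations the Riccati
solution completes the square: $\Omega$ becomes a nonnegative endpoint term
plus $\int_0^T\nabla^2_{uu}H[t](v-Ky)^2\dd t$, with $K(\cdot)$ bounded. This
vanishes only if $v=Ky$, and then $y(0)=0$ forces $(y,v)=0$.
\end{remark}

\section{Mathematical background on Gaussian sums and convex programs}
\label{sec:background}

For a positive integer $N$ let $h:=T/N$ and $t_k:=kh$. Given
$u_0,\dots,u_N\in\R^\nu$ and $\D,\rho>0$, the quasi-interpolant of
\cite{GDC24} is
\begin{equation}\label{eq:quasi}
[0,T]\ni t\mapsto\widehat u(t):=\frac1{\sqrt{\pi\D}}
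\sum_{m\in\Z,\ |t-mh|\le\rho h}u_{[m]}\,\mathrm{e}^{-|t-mh|^2/(\D h^2)},
\end{equation}
where $[m]$ is the element of $\{0,\dots,N\}$ nearest to $m$. Its weights are
nonnegative, local, and sum nearly to one, and nothing more is needed.

\begin{lemma}\label{lem:gauss}
Let $e:=\max_{0\le k\le N}|u_k-u^*(t_k)|$ and
$\eta:=(\pi\D)^{-1/2}+\D/(2\rho^2)$. Then
\begin{equation}\label{eq:gauss}
\unorm{u^*-\widehat u}\le(1+\eta)\bigl(e+\omega(\rho h)\bigr)+\eta\unorm{u^*}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(s):=(\pi\D)^{-1/2}\mathrm{e}^{-s^2/\D}$ for $|s|\le\rho$ and
$\psi(s):=0$ otherwise. Fix $t$ and put $S:=\sum_m\psi(t/h-m)$. Each set
$\{\psi>a\}$ is an interval, and the number of points of $t/h-\Z$ in an
interval differs from its length by at most one. Integrating over
$0<a<\psi(0)$ gives $|S-\int\psi|\le(\pi\D)^{-1/2}$. The untruncated Gaussian
is a probability density of variance $\D/2$, so
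$0\le1-\int\psi\le\D/(2\rho^2)$ by Chebyshev's inequality. Hence
$|S-1|\le\eta$. Finally,
\[
\widehat u(t)-u^*(t)
=\sum_m\psi(t/h-m)\bigl(u_{[m]}-u^*(t)\bigr)+(S-1)u^*(t),
\]
and every term of nonzero weight has $|t-t_{[m]}|\le|t-mh|\le\rho h$.
\end{proof}

The second inequality compares two convex programs by inserting the solution
of each into the other.

\begin{lemma}\label{lem:exchange}
For $i=1,2$ let $\phi_i:\U\to\R$ be $\sigma$-strongly convex and let
$g_i:\U\to\R^q$ have convex components, all of class $C^1$. Suppose that
$w_i\in\U$ and $\mu_i\ge0$ satisfy $g_i(w_i)\le0$, $\mu_i\cdot g_i(w_i)=0$,
and $\nabla(\phi_i+\mu_i\cdot g_i)(w_i)=0$. Then
\[
\sigma|w_1-w_2|^2\le2\unorm{\phi_1-\phi_2}+(|\mu_1|+|\mu_2|)\unorm{g_1-g_2}.
\]
\end{lemma}

\begin{proof}
The function $\phi_1+\mu_1\cdot g_1$ is $\sigma$-strongly convex and
stationary at $w_1$, and $\mu_1\cdot g_2(w_2)\le0$. Therefore
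\[
\tfrac\sigma2|w_1-w_2|^2\le\phi_1(w_2)-\phi_1(w_1)+\mu_1\cdot(g_1-g_2)(w_2).
\]
Exchange the indices and add.
\end{proof}

\begin{remark}
No regularity theorem is concealed in \ref{A1}. Apply
Lemma~\ref{lem:exchange} to the conditions $\nabla_uH=0$ of \ref{A4} at two
times $t,t'$ outside a null set. Since $x^*$ and $p^*$ are Lipschitz, this
gives $|u^*(t)-u^*(t')|^2\le C|t-t'|$, so $u^*$ automatically has a continuous
representative.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{The transcription and its optimizers}

With the uniform Euler discretization, the nonlinear program
\cite[(17)]{GDC24} is
\begin{equation}\label{eq:NLP}\tag{NLP}
\begin{aligned}
&\text{minimize}&&V_N:=c_F(x_N)+h\sum_{k=0}^{N-1}c(x_k,u_k)\\
&\text{subject to}&&
\begin{cases}
x_0=\bar x,\quad r_F(x_N)\le0,\\
x_{k+1}=x_k+hF(x_k,u_k),\quad\theta(x_k,u_k)\le0,\quad0\le k<N.
\end{cases}
\end{aligned}
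\end{equation}
The coefficient $u_N$ enters neither the cost nor the dynamics, and we set
$u_N:=u_{N-1}$.\footnote{To enforce $\theta(x_N,u_N)\le0$ too, take instead
the point nearest to $u_{N-1}$ with this property. By \eqref{eq:feedback} and
\eqref{eq:L2} below it exists for large $N$ and tends to $u^*(T)$ along with
$u_{N-1}$, which is all that is used.}

We call $\delta>0$ an \emph{isolation radius} if $V(u)>V(u^*)$ for every
admissible $u$ with $0<\unorm{u-u^*}\le\delta$. We write \NLPd{} for
\eqref{eq:NLP} with the additional constraints $|u_k-u^*(t_k)|\le\delta$,
$0\le k<N$. They serve only to single out the optimizers that belong to $u^*$,
and they will turn out to be inactive. The second-order condition is needed
just for the next, classical, fact.

\begin{proposition}\label{prop:isolation}
Under \ref{P1}, \ref{P2}, \ref{A1}, and \ref{A4}, every sufficiently small
$\delta>0$ is an isolation radius.
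\end{proposition}

\begin{proof}
Otherwise there are admissible pairs $(x^n,u^n)$ with $V(u^n)\le V(u^*)$ and
$0<\unorm{u^n-u^*}\to0$. Put $a_n:=\|u^n-u^*\|_2$ and
$(y^n,v^n):=(x^n-x^*,u^n-u^*)/a_n$. By Gronwall's inequality $y^n$ is bounded
in $H^1$. Along a subsequence, $v^n\rightharpoonup v$ in $L^2$ and $y^n\to y$
uniformly, and $(y,v)$ is a variation. Expand $H$ and $\Phi$ to second order.
The first-order terms cancel by \ref{A4} after an integration by parts,
leaving
\[
\bigl(V(u^n)-V(u^*)\bigr)+\int_0^T\mu^*\cdot\theta(x^n,u^n)\dd t
+\beta^*r_F(x^n(T))=\tfrac12a_n^2\bigl(\Omega(y^n,v^n)+o(1)\bigr).
\]
All terms and integrands on the left are nonpositive. Hence
$\limsup\Omega(y^n,v^n)\le0$, and both $\|\mu_j^*\theta_j(x^n,u^n)\|_{L^1}$
and $\beta^*r_F(x^n(T))$ are $O(a_n^2)$. Dividing these by $a_n$ and passing
to the weak limit shows that $(y,v)$ is critical. Since
$\nabla_{uu}^2H[t]\succeq\sigma\,\mathrm{Id}$,
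\[
0\ge\limsup\Omega(y^n,v^n)\ge\Omega(y,v)+\sigma\limsup\|v^n-v\|_2^2.
\]
By \ref{A4} we get $(y,v)=0$. As $\|v^n\|_2=1$, this gives $0\ge\sigma$, a
contradiction.
\end{proof}

\subsection{Convergence at the grid points}

We use the Fritz John rule \cite{MF67}: at a local minimizer of a $C^1$
program with finitely many variables and constraints, the Lagrangian is
stationary for some multipliers that are not all zero, are nonnegative for the
cost and the inequalities, and vanish for the inactive inequalities.

\begin{proposition}\label{prop:nodes}
Assume \ref{P1}, \ref{P2}, and \ref{A1}--\ref{A3}, and let $\delta$ be an
isolation radius. Then \NLPd{} has minimizers for all large $N$, and
$\max_k|u_k-u^*(t_k)|\to0$ as $N\to\infty$, uniformly over these minimizers.
\end{proposition}

\begin{proof}
Below, $C$ denotes constants independent of $N$. The path constraints of
\NLPd{} are $g(t_k,x_k,u_k)\le0$, where
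$g(t,\xi,w):=\bigl(\theta(\xi,w),\,|w-u^*(t)|^2-\delta^2\bigr)$ is continuous,
and convex in $w$.

\smallskip\noindent\emph{Step 1: a competitor.}
By \ref{A2}, at each $t$ some direction strictly decreases all the active
constraints, so $g(t,x^*(t),w)<0$ for some $w$ near $u^*(t)$. By compactness
of $[0,T]$ there are $\kappa,\gamma>0$ such that
\begin{equation}\label{eq:slater}
|\xi-x^*(t)|\le\gamma\quad\Longrightarrow\quad
g(t,\xi,w)\le-\kappa\ \text{ for some }w\in\U.
\end{equation}
Also $g(t,\xi,u^*(t))\le b:=C|\xi-x^*(t)|$. By convexity, the point
$W(t,\xi):=(\kappa u^*(t)+bw)/(\kappa+b)$ satisfies
\begin{equation}\label{eq:feedback}
g(t,\xi,W(t,\xi))\le0,\qquad|W(t,\xi)-u^*(t)|\le C|\xi-x^*(t)|.
\end{equation}
Run Euler's scheme with $u_k=W(t_k,x_k)$. The errors $d_k:=|x_k-x^*(t_k)|$
obey $d_0=0$ and $d_{k+1}\le(1+Ch)d_k+Ch(h+\omega(h))$ as long as
$d_k\le\gamma$. For large $N$, therefore, $d_k\le C(h+\omega(h))\le\gamma$ for
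all $k$. This process satisfies the path constraints, its cost tends to
$V(u^*)$, and its terminal violation $\zeta_N:=r_F(x_N)^+$ tends to $0$.

Choose $M_N\to\infty$ with $M_N\zeta_N\to0$. The \emph{relaxed program} is
\NLPd{} with one more variable $s\ge0$, the cost $V_N+M_Ns$, and the terminal
constraint $r_F(x_N)\le s$. It is feasible for large $N$, so it has minimizers
by compactness of $\U$. Pick any minimizer $((x_k),(u_k),s)$ for each such $N$.
Comparison with the process just built gives $V_N+M_Ns\le V(u^*)+o(1)$. Since
$V_N$ is bounded below,
\begin{equation}\label{eq:upper}
\limsup V_N\le V(u^*)\qquad\text{and}\qquad s\to0.
\end{equation}

\smallskip\noindent\emph{Step 2: convergence in $L^2$.}
Let $(x^N,u^N)$ equal $(x_k,u_k)$ on $[t_k,t_{k+1})$. Since $u_k\in\U$ and
$|x_{k+1}-x_k|\le Ch$, every subsequence has a further subsequence along which
$u^N\rightharpoonup u$ in $L^2$ and $x^N\to x$ uniformly. The pair $(x,u)$
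solves the state equation because $F$ is affine in the control, and
$r_F(x(T))\le0$ by \eqref{eq:upper}. On $\U$-valued functions, the functional
$w(\cdot)\mapsto\int_0^T\max_jg_j(t,x(t),w(t))^+\dd t$ is convex and
$L^2$-continuous. It tends to $0$ along $u^N$, so it vanishes at $u$. Thus $u$
is admissible and $\unorm{u-u^*}\le\delta$. Integrating
\[
c(x^N,u^N)\ge c(x^N,u)+\nabla_uc(x^N,u)\cdot(u^N-u)+\tfrac\sigma2|u^N-u|^2
\]
and using \eqref{eq:upper}, we obtain
$V(u^*)\ge V(u)+\frac\sigma2\limsup\|u^N-u\|_2^2$. Since $\delta$ is an
isolation radius, $u=u^*$ and the last term is zero. Hence, along the whole
sequence,
\begin{equation}\label{eq:L2}
\|u^N-u^*\|_2\to0\qquad\text{and}\qquad\max_k|x_k-x^*(t_k)|\to0.
\end{equation}

\smallskip\noindent\emph{Step 3: the multipliers are bounded.}
Apply the Fritz John rule to the relaxed program. Let
$\lambda,p_{k+1},\mu_k,\beta,\alpha$ be the multipliers of the cost, the
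dynamics, $hg\le0$, $r_F\le s$, and $s\ge0$, respectively. With
$H_k:=\lambda c+p_{k+1}\cdot F+\mu_k\cdot g(t_k,\cdot,\cdot)$, stationarity
reads
\begin{equation}\label{eq:FJ}
\begin{gathered}
\nabla_uH_k(x_k,u_k)=0,\qquad p_k=p_{k+1}+h\nabla_xH_k(x_k,u_k),\\
p_N=\lambda\nabla c_F(x_N)+\beta\nabla r_F(x_N),\qquad\lambda M_N=\beta+\alpha,
\end{gathered}
\end{equation}
where the recursion at $k=0$ defines $p_0$. For large $N$, \eqref{eq:L2} lets
us take $w$ as in \eqref{eq:slater} at $(t_k,x_k)$. The convex function
$H_k(x_k,\cdot)$ is stationary at $u_k$, so $H_k(x_k,u_k)\le H_k(x_k,w)$. As
$\mu_k\cdot g(t_k,x_k,u_k)=0$, this gives
$\kappa|\mu_k|\le C(\lambda+|p_{k+1}|)$. Gronwall's inequality in
\eqref{eq:FJ} now yields
\begin{equation}\label{eq:bounds}
|p_k|+|\mu_k|+h^{-1}|p_{k+1}-p_k|\le C(\lambda+\beta).
\end{equation}
If $\lambda=0$, then $\beta=\alpha=0$ and all the multipliers vanish. So we
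may take $\lambda=1$.

Suppose that $\beta\to\infty$ along a subsequence, on which we may assume that
$u^N\to u^*$ a.e. Then $r_F(x_N)=s$, so $r_F(x^*(T))=0$, and \ref{A3} supplies
a variation $(y,v)$. Let $p(\cdot)$ interpolate the $p_k$ linearly.
Integrating the derivative of $p\cdot y$ and using \eqref{eq:FJ}, we find,
with $k=\lfloor t/h\rfloor$,
\[
p_N\cdot y(T)=\int_0^T\Bigl(p(t)\cdot F'[t]-p_{k+1}\cdot F'(x_k,u_k)
-c'(x_k,u_k)-\mu_k\cdot g'(t_k,x_k,u_k)\Bigr)(y,v)\dd t.
\]
Divide by $\beta$. By \eqref{eq:bounds} the integrand is then dominated by
$C(|y|+|v|)$, and it tends to zero for a.e.\ $t$. Indeed, the first two terms
cancel in the limit, and $c'/\beta\to0$. In the last term, a constraint with
$g_j[t]<0$ eventually has $\mu_{k,j}=0$, while one with $g_j[t]=0$ has
$g_j'(t_k,x_k,u_k)(y,v)\to\theta_j'[t](y,v)=0$. We conclude that
$\nabla r_F(x^*(T))\cdot y(T)=0$, contrary to \ref{A3}.

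Thus $\beta$, and with it the right-hand side of \eqref{eq:bounds}, is
bounded. Moreover $\alpha=M_N-\beta>0$ for large $N$, and so $s=0$.

\smallskip\noindent\emph{Step 4: from $L^2$ to uniform convergence.}
Apply Lemma~\ref{lem:exchange} to the functions
$c(x_k,\cdot)+p_{k+1}\cdot F(x_k,\cdot)$ and $g(t_k,x_k,\cdot)$ at two indices
$i,k<N$. The $\mu_k$ are bounded and
$|x_i-x_k|+|p_{i+1}-p_{k+1}|\le C|t_i-t_k|$, so
\[
|u_i-u_k|\le\varpi(|t_i-t_k|),\qquad\text{where }
\varpi(\tau):=C\sqrt{\tau+\omega(\tau)}.
\]
Fix $0<\tau\le T$. Average
$|u_k-u^*(t_k)|\le|u_k-u^N(t)|+|u^N(t)-u^*(t)|+|u^*(t)-u^*(t_k)|$ over $t$ in
a subinterval of $[0,T]$ of length $\tau$ containing $t_k$. This gives
\[
\max_{k<N}|u_k-u^*(t_k)|\le\varpi(\tau+h)+\tau^{-1/2}\|u^N-u^*\|_2+\omega(\tau).
\]
Letting $N\to\infty$ and then $\tau\to0$ shows that the left-hand side tends
to zero. The index $k=N$ adds at most $\omega(h)$.

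The minimizers were picked arbitrarily, so this convergence is uniform over
the minimizers of the relaxed program, and for large $N$ all of them have
$s=0$. Since \NLPd{} is the relaxed program restricted to $s=0$, the two
programs then have the same minimizers.
\end{proof}

\subsection{The uniform error guarantee}

\begin{theorem}[{\cite[Theorem 4.3]{GDC24}}]\label{thm:main}
Assume \ref{P1}, \ref{P2}, and \ref{A1}--\ref{A4}. Then an isolation radius
exists; let $\delta$ be any such radius. For every $\eps>0$ there are
$\D,\rho>0$ and $N_0$ with the following property. If $h=T/N$ and $N\ge N_0$,
then \NLPd{} has minimizers, each of them is a local minimizer of
\eqref{eq:NLP}, and the quasi-interpolant \eqref{eq:quasi} of each satisfies
\[
\unorm{u^*-\widehat u}\le\eps.
\]
If $u^*$ is the only solution of \eqref{eq:OCP}, then $\D,\rho,N_0$ can be
chosen so that this bound holds for all global minimizers of \eqref{eq:NLP}.
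\end{theorem}

\begin{remark}
The first assertion needs no uniqueness assumption, and it is the sense in
which the theorem is proved in \cite{GDC24}: the convergence theorem invoked
there is local, and concerns discrete solutions near $u^*$. The example in
\S\ref{sec:example} shows that uniqueness cannot be dropped from the second
assertion.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:isolation} provides an isolation radius. Take $\rho=\D$
so large that $\eta=(\pi\D)^{-1/2}+(2\D)^{-1}$ satisfies $\eta\le1$ and
$\eta\unorm{u^*}\le\eps/2$. By Proposition~\ref{prop:nodes}, for large $N$ the
program \NLPd{} has minimizers, and each has $e<\delta$ and
$e+\omega(\rho h)\le\eps/4$, with $e$ as in Lemma~\ref{lem:gauss}. The first
inequality makes it a local minimizer of \eqref{eq:NLP}. The second, inserted
in \eqref{eq:gauss}, gives the bound. If $u^*$ is the only solution of
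\eqref{eq:OCP}, then $\delta=\operatorname{diam}\U$ is an isolation radius, and
for it \NLPd{} coincides with \eqref{eq:NLP}.
\end{proof}

\begin{remark}
The choice $\rho=\D$ was made for brevity. Inequality \eqref{eq:gauss} holds
with any bound $\eta$ on $|S-1|$. For $\rho\ge1$, Poisson summation, as in
\cite{MS07}, and the Gaussian tail bound give
$\eta=2\sum_{n\ge1}\mathrm{e}^{-\pi^2\D n^2}+\mathrm{e}^{-(\rho-1)^2/\D}$.
Thus $\D$ and $\rho$ of order $\log(1/\eps)$ suffice.
\end{remark}

\subsection{An illustration of why the optimizers must be specified}
\label{sec:example}

Consider the scalar problem
\[
\text{minimize}\quad5\bigl(1+\cos x(1)\bigr)+\int_0^1(1+x^2+u^2)\dd t
\quad\text{subject to}\quad\dot x=u,\ \ x(0)=0,\ \ |u|\le3,
\]
with $h_1\equiv r_F\equiv-1$. Ignore the bound on $u$ for the moment. The best
trajectory with $x(1)=z$ is $z\sinh t/\sinh1$, and its cost is
$J(z)=1+z^2\coth1+5(1+\cos z)$. We have $J''(0)<0$, and $J(z)>J(0)$ for
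$|z|\ge\pi$. The minimizers of $J$ are therefore $\pm z_*$, where
$\sin z_*/z_*=\frac25\coth1$ and $\pi/2<z_*<\pi$. The corresponding controls
$\pm u^*$ satisfy $|u^*|\le z_*\coth1\le5/2$, so both solve the problem and no
constraint is active. The Hessians of $H$ and $c_F$ are positive definite
along both solutions, so both satisfy all the hypotheses.

The program \eqref{eq:NLP} is invariant under $(x,u)\mapsto(-x,-u)$. If
$\widehat u$ comes from a global minimizer, then so does $-\widehat u$. For
$\eps<\unorm{u^*}$ they cannot both lie within $\eps$ of $u^*$, whatever the
triplet $(h,\D,\rho)$.

\section{Discussion and concluding remarks}

The uniform error guarantee for \quito{} follows from three facts: the
discrete optimizers converge in $L^2$, they are equicontinuous, and the
quasi-interpolant is almost a local average of them. Second derivatives were
used only in Proposition~\ref{prop:isolation}. The guarantee therefore remains
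true for $C^1$ data and any continuous strict local minimizer that satisfies
\ref{A2} and \ref{A3}, even if its second variation is degenerate. Our
argument does not recover the $O(h)$ rate at the grid points from
\cite{MBM97}, which is not part of the theorem. Whenever such a rate and a
bound on $\omega$ are available, \eqref{eq:gauss} turns them into an explicit
step size.

\end{document}
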